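# FUSION IN SENSOR NETWORKS: WHEN CONSTANT DAMPING CAN STABILIZE GAUSSIAN BELIEF PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a sensor network fuses Gaussian soft decisions by belief propagation, the message variances converge but the message means may not. The usual remedy is damping. This paper determines the networks on which the remedy always works. We consider linear Gaussian models with targets and measurements of arbitrary prescribed dimensions, and we give each message its own constant damping factor, tuned to the model. If the network contains neither of two kinds of subgraph, then for every model, every fixed update order, and all fixed delays, some choice of damping factors yields convergence to the true means. If it contains one, there is an open set of models whose message means diverge, from almost every initial value, for all constant damping factors, fixed orders, and fixed delays. For scalar targets and scalar measurements, the first case holds exactly when no sensor and target are joined by three edge-disjoint paths. The three-sensor network of Liu and Moura [1] falls in the second case.

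## 1. INTRODUCTION

A sensor network is a bipartite graph that joins each sensor to the targets it observes. Each sensor forms a soft decision, a density over its own targets, and belief propagation fuses these densities by local messages. The designer chooses the graph and the algorithm but has little control over the sensing gains. We therefore ask on which graphs fusion can be made to converge whatever the gains are.

In [1], Liu and Moura extend the two-sensor analysis of [2] to general graphs. They find that the variances converge, and that the means converge if a certain spectral radius is below one. Convergent means are exact [3]. Later work guarantees convergence for walk-summable models [4], and for vector models on the union of a forest and a single loop [5].

When the means diverge, one commonly replaces each new message by a weighted average of its new and old values. Su and Wu [6] give a spectral criterion for this damped iteration. For Gaussian approximate message passing, enough damping always suffices [7]. For belief propagation, Watanabe [8, Remark 8.19] gives a pairwise model whose variances converge but whose means diverge for every value of a common damping factor. Other remedies change the algorithm, for example by adding an outer loop [9].

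These results do not say on which networks damping can be relied upon, or what is gained by damping different messages differently. We answer the first question for constant, message-by-message damping, and we show that such damping can succeed where a common factor fails.

Each node has a *kind*, sensor or target. It also has a dimension, that of its measurement or of its state, and we call it *scalar* if this dimension is one. A *theta* consists of two branch nodes joined by three internally disjoint paths. A *dumbbell* consists of two cycles joined by a path, its *bar*, with no other intersections. The bar may be a single node shared by the two cycles.

**Definition.** An *obstruction* is a subgraph of either of the following forms:

1. a theta whose branch nodes are of different kinds or are not both scalar;
2. a dumbbell whose bar, including its ends, has no scalar node.

We prove that damping can stabilize every model on a network if and only if the network has no obstruction.

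```
x1 ---- f2 ---- x3
|       |       |
f1 ---- x2 ---- f3
```
Fig. 1. The network of [1], a theta with branch nodes $f_2$ and $x_2$.

Figure 1 shows the mechanism informally. Let the sensors measure $x_1-x_2$, $x_2-0.6(x_1+x_3)$, and $x_3-x_2$ with little noise. An error in $x_2$ then returns along two routes. The algorithm adds the two variances as if they were independent, with gain $0.72$, while the two means add with gain $1.2$. Damping slows this positive feedback but does not remove it.

Section 2 fixes the model and recalls the convergence of the variances as Theorem 1. Section 3 proves Theorem 2, the convergence result. Section 4 proves Theorem 3, its converse, and turns the two into a test on the graph.

## 2. CONVERGENCE OF MESSAGE VARIANCES

Let $G$ be a finite simple bipartite graph in which node $u$ has dimension $d_u\ge1$. A *model* on $G$ has independent targets and noises,

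$$x_i\sim\mathcal N(0,W_i^{-1}),\qquad y_a=\sum_{i\sim a}A_{ai}x_i+n_a,\qquad n_a\sim\mathcal N(0,W_a),$$

where every $W_u$ is positive definite and $A_{ai}$ is any real $d_a\times d_i$ matrix. The soft decision of sensor $a$ is the density of its targets given $y_a$.

Set $K_{ai}=A_{ai}$, $K_{ia}=-A_{ai}^T$, $b_a=y_a$, and $b_i=0$. Belief propagation then has the same form at both kinds of node:

$$C_{u\to v}=\Big(W_u+\sum_{t\sim u,\,t\ne v}K_{ut}C_{t\to u}K_{ut}^T\Big)^{-1},\tag{1}$$

$$m_{u\to v}=C_{u\to v}\Big(b_u-\sum_{t\sim u,\,t\ne v}K_{ut}m_{t\to u}\Big).\tag{2}$$

The message from target $i$ to sensor $a$ is $\mathcal N(m_{i\to a},C_{i\to a})$. The opposite message has precision $A_{ai}^TC_{a\to i}A_{ai}$ and information vector $A_{ai}^Tm_{a\to i}$. Summing over all neighbors in (1) and (2) defines $C_u$ and $m_u$. At a target, these are the estimated marginal covariance and mean.

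The following theorem is essentially that of [1] and [5]. We include a proof because we assume nothing about ranks.

**Theorem 1** *Equation (1) has a unique positive definite solution, which depends continuously on the model. Iterating (1) converges to it from any positive semidefinite initial values.*

*Proof.* After one step, $0\prec C_{u\to v}\preceq W_u^{-1}$. For all families in this range, the sum $S$ in (1) satisfies $S\preceq\theta(W_u+S)$ with a fixed $\theta<1$. If two such families satisfy $C\preceq sC'$ and $C'\preceq sC$, then

$$W_u+S\preceq W_u+sS'\preceq\big(1+\theta(s-1)\big)(W_u+S'),$$

and symmetrically. Each step thus contracts $s-1$ by the factor $\theta$, which gives convergence and uniqueness. The solution is locally bounded in the model, and limits of solutions are solutions, so it is continuous. ∎

From now on, the covariances are fixed at this solution. We index messages by directed edges $e,f$ and write (2) as $m=Bm+c$. For a set $F$ of messages, $(I-B)_F$ is the corresponding principal submatrix.

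To *cut* an edge $uv$, we delete it, add $K_{uv}C_{v\to u}K_{uv}^T$ to $W_u$, and do the same at $v$. The result is a model on the smaller graph. Its covariances are unchanged, so its matrix $B$ is a principal submatrix of the original one.

Part i of the next lemma is the exactness result of [3]. Part ii is closely related to the determinant formulas of [10].

**Lemma 1** *Let $W$ be block diagonal with blocks $W_u$, and let $K$ have blocks $K_{uv}$.*

*i. For any vector $b$, a solution of (2) satisfies $(W+K)(m_u)_u=b$.*

*ii. $\det(I-B)>0$.*

*Proof.* For an edge $uv$, consider the two equations

$$\xi_u=m_{u\to v}-C_{u\to v}K_{uv}\xi_v,\qquad \xi_v=m_{v\to u}-C_{v\to u}K_{vu}\xi_u.\tag{3}$$

Eliminating either unknown shows that their unique solution is $(m_u,m_v)$. Multiply the second equation by $K_{uv}$ and sum over $v$. This gives

$$\sum_vK_{uv}m_v=(b_u-C_u^{-1}m_u)+(C_u^{-1}-W_u)m_u,$$

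which is part i.

Since $K$ is skew-symmetric, $W+K$ is invertible. So $Bm=m$ forces every $m_u$ to vanish, and then $m=0$ by (3). Thus $I-B$ is invertible for every model. Scaling $K$ continuously to zero takes $B$ to zero, which proves part ii. ∎

Eliminating the sensor rows shows that the target block of $(W+K)^{-1}$ is the true posterior covariance, and that for our choice of $b$ the $m_i$ are the true posterior means.

## 3. CONVERGENCE OF MESSAGE MEANS

Message $u\to v$ *reads* the messages $t\to u$ with $t\ne v$. A *timing* assigns an integer delay $\tau_{ef}\ge0$ whenever $e$ reads $f$, in such a way that every closed chain of readings has positive total delay. With damping factors $0<\gamma_e<2$, the means evolve as

$$m_e^{(k)}=(1-\gamma_e)\,m_e^{(k-1)}+\gamma_e\Big(c_e+\sum_fB_{ef}\,m_f^{(k-\tau_{ef})}\Big).\tag{4}$$

This covers the iteration of [1], parallel updates, sweeps that update each message once in a fixed order, fixed link delays, and over-relaxation. Define

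$$h_e(z)=\Big(z+\frac{1-z}{\gamma_e}\Big)^{-1},\qquad \chi(z)=\det\Big(I-\big[h_e(z)\,z^{\tau_{ef}}B_{ef}\big]_{e,f}\Big).\tag{5}$$

If $\chi$ has no zero in $|z|\le1$, then (4) converges geometrically to the solution of (2). If $\chi$ has a zero in $|z|<1$, the homogeneous recursion has a solution proportional to $z^{-k}$. Then (4) diverges exponentially for all initial values outside a proper affine subspace.

Call a set $F$ of messages *dampable* if there are numbers $D_e>0$ such that $\operatorname{diag}(D_eI)\,(I-B)_F$ has all its eigenvalues in the open right half-plane. We enlarge dampable sets one message at a time, making each new message much slower than the earlier ones. This device is due to Fisher and Fuller [11].

**Lemma 2** *Let $F$ be dampable, and let $e\notin F$ be a message on an edge with a scalar end. If $\det(I-B)_{F\cup e}>0$, then $F\cup e$ is dampable.*

*Proof.* The Schur complement of $(I-B)_F$ is $I-X$, where

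$$X=B_{eF}\,(I-B)_F^{-1}B_{Fe}.\tag{6}$$

The matrix $B_{Fe}$ factors through the gain matrix of the edge, so $X$ has rank at most one. Every eigenvalue of $I-X$ therefore equals $1$ or $\det(I-B)_{F\cup e}/\det(I-B)_F$, and both numbers are positive.

Set $D_e=\epsilon$ and let $\epsilon\to0$. The eigenvalues of the enlarged matrix that do not tend to zero tend to those of the matrix for $F$. The others are $\epsilon(\mu+o(1))$, with $\mu$ an eigenvalue of $I-X$. ∎

By Lemma 1, removing both messages of an edge always leaves a positive determinant. The difficulty is to find an edge for which removing only one message does so too. The next two lemmas find such an edge. A *junction* is a node of degree at least three, and a *bridge* is an edge on no cycle.

**Lemma 3** *Suppose that $G$ has no obstruction.*

*i. A node with three edges that lie on cycles is scalar.*

*ii. No sensor and target are joined by three edge-disjoint paths.*

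*iii. Suppose also that $G$ is connected, has minimum degree at least two, has no bridge with a scalar end, and is not a cycle. Then all junctions are scalar, and some cycle passes through junctions of exactly one kind.*

*Proof.* i. Take a cycle through the node $u$, and a third edge at $u$ that lies on another cycle. Follow the second cycle from that edge until it first meets the first cycle. We obtain either a theta with branch node $u$ or a dumbbell with bar $\{u\}$. Hence $u$ is scalar.

ii. Otherwise, choose such a pair $u,v$ and paths $P_1,P_2,P_3$ with the fewest edges in total. The paths do not form a theta, so two of them, say $P_1$ and $P_2$, share an interior node $t$. There are three edge-disjoint walks from $t$ to $u$: back along $P_1$, back along $P_2$, and forward along $P_1$ followed by $P_3$. They omit part of $P_2$. The same holds with $v$ in place of $u$. Since $t$ differs in kind from $u$ or from $v$, this contradicts minimality.

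iii. Suppose there is a bridge. Extend it to a maximal path of bridges whose interior nodes lie on no cycle. Since there are no leaves, both ends of this path lie on cycles. It is then the bar of a dumbbell, and it has no scalar node. This is an obstruction, so there are no bridges. By part i, all junctions are scalar.

Suppress the nodes of degree two, which leaves a multigraph on the junctions. Write $\partial U$ for the set of edges leaving a node set $U$. Take a minimal nonempty $U$ with $|\partial U|\le2$; one exists because the whole node set qualifies. The set $U$ spans at least $(3|U|-2)/2>|U|-1$ edges, so it contains a cycle. It remains to show that its nodes are of one kind.

If not, part ii and Menger's theorem give a set $V$ with $|\partial V|\le2$ that splits $U$ into nonempty parts $U_1=U\cap V$ and $U_2=U\setminus V$. By minimality, $|\partial U_1|\ge3$ and $|\partial U_2|\ge3$. Hence exactly two edges join $U_1$ to $U_2$, and each part has exactly one edge leaving $U$. A cycle through one of the latter edges must use the other. It therefore contains a path from $U_1$ to $U_2$ that runs outside $U$. This path has a third edge of $\partial V$, a contradiction. ∎

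**Lemma 4** *Consider any model on any graph, and a cycle that has at least one junction and whose junctions are scalar and of one kind. Then some edge of the cycle at a junction carries a message $e$ with $\det(I-B)_{F\cup e}>0$, where $F$ consists of the messages on all other edges of the graph.*

*Proof.* By the symmetry of (1) and (2), we may assume that the junctions are targets. Rescale each of them so that $C_u=1$. The precisions arriving at such a junction then sum to $1-W_u<1$. The junctions divide the cycle into paths, which we call *threads*. There are as many threads as junctions on the cycle.

*The return gain of a thread.* Take a thread with ends $u,v$, and let $w_u,w_v$ be the precisions it delivers there. If $u=v$, we still distinguish its two ends. Integrating out its interior gives a likelihood for the two end variables, with a $2\times2$ information matrix $J\succeq0$.

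Consider the thread alone, with prior precisions $1-w_u$ and $1-w_v$ at its ends. Its message covariances are unchanged, and belief propagation on a path is exact. Hence

$$R:=\big(J+\operatorname{diag}(1-w_u,1-w_v)\big)^{-1}=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad|\beta|<1.$$

Information sent into one end comes out of the other multiplied by $\beta$. Since $R\preceq\operatorname{diag}(1-w_u,1-w_v)^{-1}$,

$$\beta^2\le\frac{w_uw_v}{(1-w_u)(1-w_v)}.\tag{7}$$

Let $S$ be the true posterior covariance of $(x_u,x_v)$ in the model with the whole thread cut. Let $e$ be the message from the thread into $u$. The trace of $X$ in (6) is the information that returns through $e$ when we cut the edge of $e$, inject unit information at $u$, and solve (2) with no other input.

In that solution, the messages that travel along the thread toward $v$ vanish. By Lemma 1, the mean at $v$ is therefore $S_{uv}$. Since $C_v=1$, this is also the information that $v$ sends into the thread. Thus

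$$\det(I-B)_{F\cup e}=(1-\beta S_{uv})\det(I-B)_F.$$

The last determinant is positive by Lemma 1. Call the thread *bad* if $\beta S_{uv}\ge1$. We must show that some thread is not bad.

*The two ends of a bad thread.* Name the ends of a bad thread so that $S_{uu}\le S_{vv}$. By (7), we can choose $0<p\le w_u$ and $0<q\le w_v$ with $\beta^2=pq/((1-p)(1-q))$. Since $\beta^2<1$, we have $p+q<1$. Put

$$Y=\operatorname{diag}(\sqrt p,\sqrt q)\;S\;\operatorname{diag}(\sqrt p,\sqrt q).$$

In the cut model, the prior precisions at $u$ and $v$ exceed $w_u$ and $w_v$. If $u=v$, the prior precision exceeds their sum. In both cases $0\preceq Y\prec I$. Because the thread is bad,

$$Y_{12}^2\ge(1-p)(1-q)>pq.\tag{8}$$

From $(1-Y_{11})(1-Y_{22})>Y_{12}^2$ we get $Y_{11}<p$ or $Y_{22}<q$, and so $S_{uu}<1$. From $Y_{11}Y_{22}\ge Y_{12}^2$ we get $S_{uu}S_{vv}>1$. Hence $S_{uu}<1<S_{vv}$, and in particular $u\ne v$.

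If $p\le1/2$, then $Y^2\preceq Y$ and $Y_{11}<p$ give

$$Y_{12}^2\le Y_{11}(1-Y_{11})\le p(1-p)<(1-q)(1-p),$$

contrary to (8). Therefore $w_u\ge p>1/2$.

Now let $\Sigma$ be the true posterior covariance of $(x_u,x_v)$ in the uncut model. Then

$$\Sigma^{-1}=S^{-1}-\operatorname{diag}(w_u,w_v)+J=S^{-1}+R^{-1}-I.$$

The two diagonal entries of $R^{-1}-I$ are equal. Inverting a positive definite $2\times2$ matrix reverses the order of its diagonal entries. So $S_{uu}<S_{vv}$ implies $\Sigma_{uu}<\Sigma_{vv}$. In summary, a bad thread delivers precision above $1/2$ to one end, and that end has the strictly smaller true variance.

*Going around the cycle.* Suppose that all threads are bad, and assign each to the end just found. No junction receives two threads, because its incoming precisions sum to less than one. So every junction on the cycle receives exactly one. This is impossible for a junction whose true variance is largest among them. ∎

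**Theorem 2** *Suppose that $G$ has no obstruction. For every model on $G$ and every timing, there are damping factors $\gamma_e\in(0,1]$ such that, for all measurements and all initial means,*

*i. the message means in (4) converge geometrically;*

*ii. the estimated marginal means converge to the true posterior means.*

*Proof.* We first show, by induction on the number of edges, that the set of all messages is dampable. We may assume that $G$ is connected and has an edge. Cutting an edge creates no obstruction, so by induction the set $F$ of messages on the other edges is dampable. There are four cases.

1. *There is a leaf.* One message on its edge reads nothing, and the other is read by nothing. So $I-B$ is block triangular, with diagonal blocks $I$, $(I-B)_F$, and $I$.
2. *There is a bridge with a scalar end.* Let $e$ be one of its messages. No closed chain of readings within $F\cup e$ contains $e$, so $\det(I-B)_{F\cup e}=\det(I-B)_F>0$. Lemma 2 adds $e$. Since $\det(I-B)>0$, it then adds the opposite message.
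3. *$G$ is a cycle.* By (1), each matrix $C_{u\to v}^{1/2}K_{ut}C_{t\to u}^{1/2}$ with $t\neq v$ has norm below one. So $B$ has spectral radius below one, as in [5], and $D_e=1$ works.
4. *None of the above holds.* Lemmas 3 and 4 supply an edge with a scalar end and a message $e$ on it with $\det(I-B)_{F\cup e}>0$. We apply Lemma 2 twice, as in case 2.

Now let $D=\operatorname{diag}(D_eI)$, $\gamma_e=\epsilon D_e$, and $B(z)=[z^{\tau_{ef}}B_{ef}]$. If $\chi(z)=0$ with $|z|\le1$, then $(z-1)/\epsilon$ is an eigenvalue of $D(zI-B(z))$. This matrix is bounded, so $z=1+O(\epsilon)$. For small $\epsilon$, the number $(z-1)/\epsilon$ is then close to an eigenvalue of $D(I-B)$, and so has positive real part. This contradicts $|z|\le1$ and proves part i. Part ii follows from Lemma 1. ∎

Convergence persists if the covariances are iterated alongside the means, because the coefficients of (4) then converge to those of a stable linear recursion.

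## 4. DIVERGENCE OF MESSAGE MEANS

The matrix $B$ depends on the model through the nonlinear equation (1). To construct examples, we prescribe the solution of (1) first and recover the model afterward.

We lay scalar *channels* along some edges of $G$, possibly several along one edge. A *layout* gives each node $u$ a symmetric matrix $0\preceq\Pi_u\preceq I$, indexed by the channels at $u$, such that:

- the diagonal entries at the two ends of a channel are positive and sum to one;
- $(\Pi_u)_{jl}=0$ for distinct channels $j,l$ along the same edge;
- $\operatorname{rank}\Pi_u\le d_u$ at a target, and $\operatorname{rank}(I-\Pi_u)\le d_u$ at a sensor.

Each channel carries one number in each direction. The matrix $\hat B$ of the layout passes the number entering $u$ on channel $l$ to the number leaving $u$ on channel $j\ne l$, with gain

$$\frac{(\Pi_u)_{jl}}{\sqrt{(\Pi_u)_{jj}\big(1-(\Pi_u)_{jj}\big)}}.\tag{9}$$

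We regard these numbers as the first coordinates of the messages along which they run, and we extend $\hat B$ by zero on all other coordinates.

**Lemma 5** *For every layout, there are models on $G$ whose matrix $B$ is arbitrarily close to $\hat B$, after a change of basis within each message.*

*Proof.* Fix a small $\eta>0$. Put $P_u=(1-\eta)\Pi_u$ at targets and $P_u=(1-\eta)(I-\Pi_u)$ at sensors. Both ends of channel $j$ now have the same diagonal entry $w_j\in(0,1)$. Let $\lambda_j=\sqrt{w_j/(1-w_j)}$.

By the rank condition, there is a matrix $Q_u$ with $d_u$ rows such that $Q_u^TQ_u=P_u(I-P_u)^{-1}$. Write its columns as $\sqrt{\lambda_j}\,r_{u,j}$. Define the model by

$$W_u=I,\qquad A_{ai}=\sum_{j\text{ along }ai}r_{a,j}\,r_{i,j}^T.$$

Set $C_u=(I+Q_uQ_u^T)^{-1}$, so that $Q_u^TC_uQ_u=P_u$. Define $C_{u\to v}$ in the same way, omitting the columns of the channels along $uv$. For $j$ along $uv$, the second layout condition gives $C_{u\to v}^{-1}C_ur_{u,j}=(1-w_j)r_{u,j}$. Hence, for every channel $l$ at $u$,

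$$r_{u,j}^TC_{u\to v}r_{u,l}=\frac{(P_u)_{jl}}{(1-w_j)\sqrt{\lambda_j\lambda_l}}.\tag{10}$$

If $l$ also runs along $uv$, this equals $\lambda_j$ for $l=j$ and zero otherwise. Therefore $K_{vu}C_{u\to v}K_{vu}^T=\sum_{j\text{ along }uv}\lambda_jr_{v,j}r_{v,j}^T$, and our matrices solve (1).

The vectors $r_{u,j}$ along $uv$ are independent by (10). We may thus take $\nu_{u,j}=r_{u,j}^Tm_{u\to v}/\sqrt{\lambda_j}$ as the first coordinates of $m_{u\to v}$. Equation (2) reads only these coordinates. By (10), the gains between them are $\pm(P_u)_{jl}/\sqrt{w_j(1-w_j)}$, with the plus sign at targets. These gains tend to (9) as $\eta\to0$. Since the remaining coordinates are never read, we can rescale them to make their rows of $B$ arbitrarily small. ∎

A *wire* is a matrix $\begin{pmatrix}\omega&\sigma\\ \sigma&1-\omega\end{pmatrix}$ with $\sigma=\sqrt{\omega(1-\omega)}$. It is a projection of rank one, so it is allowed at any node, and it has gain one in both directions. A path of wires can join any two diagonal entries in $(0,1)$ that sum to one.

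Let $\alpha=1/\sqrt2$. Call a matrix a *double loop* if its directed graph is the union of two cycles that share a path, and the product of the gains around each cycle is $\alpha$.

**Lemma 6** *If $G$ has an obstruction, there are layouts on a fixed set of channels whose matrices $\hat B$ converge to a direct sum $B_0$ of two double loops and a zero matrix.*

*Proof.* Let $\delta>0$ tend to zero.

*Theta.* We can name the branch nodes $u,v$ so that $u$ is a target or is not scalar, and $v$ is a sensor or is not scalar. Put one channel on each edge and wires at the interior nodes of the three paths. Set

$$\Pi_u=q_+q_+^T,\qquad \Pi_v=I-q_-q_-^T,\qquad q_\pm=\big(\pm\sqrt{1-\delta^2},\ \alpha\delta,\ \alpha\delta\big)^T.$$

Since $q_\pm$ are unit vectors, this is a layout. At both branch nodes, the gains from path 1 into paths 2 and 3 tend to $1$. The gains from paths 2 and 3 into path 1 equal $\alpha$, and those between paths 2 and 3 tend to zero. So path 1 directed from $u$ to $v$, together with paths 2 and 3 directed back, forms a double loop. The opposite directions form another.

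*Dumbbell.* Let $u$ be an end of the bar. Route 1 is the cycle at $u$. Route 2 leaves $u$ along the bar, goes around the other cycle, and returns along the bar. It thus puts two channels on each edge of the bar. Put a wire at each passage through a node other than $u$. A node that is passed twice lies on the bar, so it is not scalar and may carry the direct sum of two wires.

Let $j,j'$ be the two ends of route $j$ at $u$. In the order $1,2,1',2'$, set

$$\Pi_u=\begin{pmatrix}\tfrac12(I+Z)&\delta E\\ \delta E&\tfrac12(I-Z)\end{pmatrix},\qquad E=\begin{pmatrix}\alpha&\alpha\\ \alpha&0\end{pmatrix},\qquad Z=(I-4\delta^2E^2)^{1/2}.$$

This is a projection of rank two, and so is $I-\Pi_u$. The diagonal entries at $j$ and $j'$ sum to one, and the entry $(2,2')$ is zero. Hence we have a layout.

Since $\tfrac12(I-Z)=\delta^2E^2+O(\delta^4)$, the denominator in (9) is asymptotic to $\delta$ on route 1 and to $\alpha\delta$ on route 2. The gains between two primed ends, or between two unprimed ends, therefore tend to zero. So the two directions of travel decouple. In each direction, the limiting gains are $\alpha$ from route 1 to itself, $1$ from route 1 to route 2, $\alpha$ from route 2 to route 1, and $0$ from route 2 to itself. Each direction is a double loop. ∎

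Each double loop has total gain $2\alpha>1$. We need the resulting instability to survive a perturbation of $B_0$, uniformly over arbitrarily small damping factors and arbitrarily long delays.

**Lemma 7** *There is a neighborhood of $B_0$ such that, for every $B$ in it, every timing, and all $\gamma_e\in(0,2)$, the function $\chi$ has a zero in $|z|<1$.*

*Proof.* Otherwise, there are matrices $B_n\to B_0$, with timings and damping factors depending on $n$, whose functions $\chi_n$ have no zero in the open disk. With the same timing and damping, the determinant (5) for $B_0$ is $\varphi_1\varphi_2$, where

$$\varphi_j(z)=1-\alpha g_j(z)-\alpha\tilde g_j(z).$$

Here $g_j$ and $\tilde g_j$ are the products of the factors $h_e(z)z^{\tau_{ef}}$ around the two cycles of the $j$th double loop. There is no product term because the cycles intersect.

Each cycle has positive total delay, so $\varphi_1(0)=1$. Also $\varphi_1(1)=1-2\alpha<0$. Hence $\varphi_1$ has a zero $e^{-s_n}$ with $s_n>0$. On $[0,1]$ we have $0<h_e\le2$, so $g_1$ and $\tilde g_1$ are at most a fixed multiple of $z$ there. The sequence $s_n$ is therefore bounded.

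Substitute $z=e^{-s_n\zeta}$ with $\operatorname{Re}\zeta>0$. Pass to a subsequence along which $s_n\to s$ and all the numbers $s_n\tau_{ef}$ and $s_n/\gamma_e$ converge in $[0,\infty]$. The following limits then hold locally uniformly in $\zeta$.

- The factor $z^{\tau_{ef}}$ tends to zero or to $e^{-a\zeta}$ for some $a\ge0$.
- If $s_n/\gamma_e\to\infty$, then $h_e$ tends to zero.
- If $s_n/\gamma_e\to r<\infty$ and $s=0$, then $h_e$ tends to $1/(1+r\zeta)$.
- If $s_n/\gamma_e\to r<\infty$ and $s>0$, then $h_e$ tends to $\gamma/(1-(1-\gamma)e^{-s\zeta})$, where $\gamma=s/r\in(0,2]$.

Every limit is either identically zero or a holomorphic function that tends to $1$ as $\zeta\downarrow0$.

Since $B_n\to B_0$, the functions $\chi_n(e^{-s_n\zeta})$ converge locally uniformly to $\Phi_1\Phi_2$, where $\Phi_j$ is the limit of $\varphi_j$. By the choice of $s_n$, we have $\Phi_1(1)=0$. As $\zeta\downarrow0$, each $\Phi_j$ tends to $1$, $1-\alpha$, or $1-2\alpha$, none of which is zero. So $\Phi_1\Phi_2$ has a zero but does not vanish identically. By Hurwitz's theorem, it cannot be a limit of zero-free holomorphic functions. This is a contradiction. ∎

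**Theorem 3** *Suppose that $G$ has an obstruction. Then there is a nonempty open set of models on $G$ with the following property. For every timing, all damping factors $\gamma_e\in(0,2)$, and all measurements, the message means in (4) diverge exponentially for all initial values outside a proper affine subspace.*

*Proof.* By Lemmas 5 and 6, some model has its matrix $B$ in the neighborhood of Lemma 7, after a change of basis within each message. Such a change does not affect $\chi$. By Theorem 1, $B$ is continuous in the model, so the same holds for all nearby models. ∎

Because the set is open, it contains models in which every $A_{ai}$ has full rank. The theorem also applies when each update of message $e$ takes place independently with a fixed probability $\gamma_e$, since the expected means then obey (4).

**Arbitrary Topology** Theorems 2 and 3 give a polynomial-time test. Repeatedly delete edges at leaves and bridges with a scalar end. These deletions never remove an edge of an obstruction. By Lemma 3, $G$ has no obstruction exactly when the remaining graph has only scalar junctions and has no sensor and target joined by three edge-disjoint paths. Three cases are particularly simple.

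**Corollary** *Constant message-by-message damping can stabilize every model on $G$ if and only if the condition in the table holds.*

| Dimensions | Condition |
|---|---|
| All nodes scalar | No sensor and target are joined by three edge-disjoint paths |
| Scalar targets, and $d_a$ equal to the degree of sensor $a$ (the setting of [1]) | No sensor has three edges that lie on cycles |
| No node scalar | Each component has at most one cycle |

*Proof.* In the first row, the only obstructions are thetas with branch nodes of different kinds, and Lemma 3.ii applies. In the second row, the obstructions are thetas with a sensor as a branch node and dumbbells whose bar is a single sensor, and Lemma 3.i applies. In the third row, every theta and dumbbell is an obstruction, and a connected graph contains one exactly when it has more than one cycle. ∎

Thus Theorem 3 applies to Figure 1, and to the two-sensor network of [2] as soon as it has three targets.

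**A Common Damping Factor** Theorem 2 fails if all messages must share one factor. Take a dumbbell of scalar nodes with two cycles of length four, whose bar has $L$ edges and runs from a target $u$ to a sensor $v$. It has no obstruction.

Let $\Pi_u=\frac13\mathbf 1\mathbf 1^T$ and $\Pi_v=I-\frac13\mathbf 1\mathbf 1^T$. Give one sensor on the cycle at $u$ the matrix $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$, and one target on the cycle at $v$ the matrix $\frac13\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Use wires elsewhere. The gains are $\alpha$ at $u$ and at the chosen sensor, and $-\alpha$ at $v$ and at the chosen target.

In the equation $\hat B\nu=\mu\nu$, the two cycles return the number arriving along the bar with factors $\pm\alpha/(\mu^4-\frac12)$. Hence every root of

$$\mu^{2L}(2\mu^4-1)^2=-2$$

is an eigenvalue. With $\mu=e^{\zeta/(2L)}$, the left side tends to $e^\zeta$ as $L\to\infty$. So there are roots with $\zeta\to\log2+\mathrm i\pi$, and they satisfy $\operatorname{Re}\mu>1$ for large odd $L$. By Lemma 5, some model also has an eigenvalue with real part above one. For that model, the parallel iteration with matrix $(1-\gamma)I+\gamma B$ is unstable for every $\gamma>0$, although Theorem 2 provides unequal factors that stabilize it.

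## 5. CONCLUSION

For linear Gaussian models of any prescribed dimensions, two forbidden kinds of subgraph decide whether constant message-by-message damping can always make belief propagation converge. Without them, every model can be stabilized under every fixed order and fixed delays. With either one, an open set of models cannot be stabilized by any such choice of damping, order, and delays.

The damping factors of Theorem 2 depend on the whole model and may be very small, and we give no bound on the rate of convergence. Theorem 3 concerns iterations of the form (4), so it does not exclude time-varying schedules, longer memory, or outer loops such as that of [9]. It remains to find a local rule by which the nodes of a network without obstructions can choose their own damping factors.
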